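# On the Convergence Rate of Newton Interior-Point Methods for Semidefinite Programming in the Presence of Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Bakry, Tapia and Zhang identified $1/4$ as the $Q_1$-factor of Newton interior-point methods on complementarity problems that lack strict complementarity. We show that in semidefinite programming a barrier of the same kind remains when strict complementarity holds. We consider feasible methods with the HKM or Nesterov–Todd direction, on problems having a strictly complementary solution with both matrices nonzero.

If the iterates stay in a Frobenius neighborhood of small radius $\beta$, then the $Q_1$-factor of the duality gap is at least $3-2\sqrt2-O(\beta)$, unless they eventually lie in an exceptional tube whose relative volume vanishes with the gap. With Mehrotra's second-order term the constant becomes $(5-2\sqrt6)/2$. The largest-step method attains both constants up to $O(\beta)$, from nonexceptional starting points with small gap. The $O(\beta)$ terms do not depend on the problem or its dimension.

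Under the usual centrality condition alone, and without Mehrotra's term, $Q$-superlinear convergence is still confined to such a tube, and it is impossible if strict complementarity fails. Finally, we prove that the Mizuno–Todd–Ye method converges only linearly on a nondegenerate, strictly complementary $2\times2$ problem, from an open set of starting points.

**Keywords:** Interior-point methods, semidefinite programming, linear convergence, strict complementarity, $Q_1$-factors.

**Abbreviated Title:** Convergence in the Presence of Strict Complementarity

**AMS(MOS) subject classifications:** 65K, 49M, 90C

## 1 Introduction

We study the optimality conditions of a primal-dual pair of semidefinite programs: find symmetric $n\times n$ matrices $X,S$ with

$$X\in \bar X+\mathcal L,\qquad S\in\bar S+\mathcal L^\perp,\qquad X,S\succeq0,\qquad \langle X,S\rangle=0. \tag{1.1}$$

Here $\mathcal L$ is a subspace of symmetric matrices. We write $\mu=\langle X,S\rangle/n$, and $\|\cdot\|$ is the Frobenius norm. We always assume that a feasible pair with $X,S\succ0$ exists. Except in Proposition 4.1, we also assume that some solution satisfies *strict complementarity*, $X+S\succ0$, with $X\ne0$ and $S\neq0$. No nondegeneracy is required.

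For linear programs and monotone linear complementarity problems, strict complementarity governs the local rate of Newton interior-point methods. When it holds, superlinear convergence can be obtained by driving the centering parameter to zero [21], by the Mizuno–Todd–Ye (MTY) method [11, 20], or by taking the largest step that a neighborhood allows [4]. When it fails, Monteiro and Wright [14] showed that convergence is at best linear. El-Bakry, Tapia and Zhang [3] then found the $Q_1$-factor to be $1/4$, under a centrality condition and with centering parameters tending to zero and steplengths to one. The cause is that a Newton step only halves a pair of variables that both vanish at the solution.

In semidefinite programming the standard directions are the HKM direction [5, 8, 13] and the Nesterov–Todd (NT) direction [15, 19]. For these, the general superlinear results need more than strict complementarity. Kojima, Shida and Shindoh [6] exhibited an obstacle to the analysis of the MTY method and forced the iterates to approach the central path tangentially. Potra and Sheng [16] used the condition $X^kS^k=o(\sqrt{\mu_k})$, and Luo, Sturm and Zhang [9] shrank the neighborhood. Sim and Zhao [18] showed by an example that HKM off-central paths can have unbounded derivatives; see also Sim [17]. The direction of [1] behaves differently and gives quadratic convergence under further assumptions [7]. A recent account is in [12].

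These works locate the difficulty in the off-diagonal blocks of the iterates. To our knowledge, they leave open whether the unmodified methods really are slower, and what their rate is.

We answer both questions for feasible methods. The off-diagonal blocks of $X$ and $S$ both vanish at every solution, and we show that the HKM and NT steps treat them like the degenerate pairs of [3, 14]. A unit step with centering parameter $\sigma$ multiplies them by about $(1-\sigma)/2$, while it multiplies the gap by $\sigma$. Positive definiteness keeps them of order at most $\sqrt\mu$. Hence one needs $(1-\sigma)/2\le\sqrt\sigma$, that is, $\sigma\ge3-2\sqrt2$.

Some points must be excluded, since a linear program with diagonal iterates has no off-diagonal blocks. We call a point **$\kappa$-exceptional** if $\|XS\|\le\kappa\mu$. Typical points near the central path have $\|XS\|$ of order $\sqrt\mu$, and the exceptional ones form a tube of vanishing relative volume. Our results are as follows.

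1. In a narrow neighborhood of radius $\beta$, no choice of parameters gives a $Q_1$-factor below $\sigma_*-O(\beta)$ unless the iterates are eventually exceptional. Here $\sigma_*=3-2\sqrt2\approx0.172$, or $\sigma_*=(5-2\sqrt6)/2\approx0.051$ with Mehrotra's term [10].
2. From nonexceptional starting points with small gap, the largest-step method has $Q_1$-factor $\sigma_*+O(\beta)$. We also find the limiting best factor for each fixed small centering parameter. Without Mehrotra's term it tends to one as that parameter tends to zero.
3. In wide neighborhoods, and without Mehrotra's term, $Q$-superlinear convergence forces the iterates to be eventually exceptional. It cannot occur at all if strict complementarity fails.
4. On a simplified form of the example of [6], the MTY method is only linearly convergent from an open set of starting points, for both directions.

Section 2 describes the method and a scaling of its iterates. Section 3 proves the first two results, Section 4 the third and Section 5 the fourth. Section 6 concludes.

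## 2 A Generic Interior-Point Method

Let $\operatorname{sym}Z=(Z+Z^T)/2$, and let $W\succ0$ satisfy $WSW=X$. Put $Q=S$ for the HKM direction and $Q=W^{-1}=S(XS)^{-1/2}$ for the NT direction. Fix $\ell\in\{0,1\}$; the value $\ell=1$ includes Mehrotra's term.

### Algorithm 2.1

Start from a strictly feasible $(X^0,S^0)$. For $k=0,1,\dots$, with $(X,S)=(X^k,S^k)$:

1. Choose $\sigma_k\in[0,1]$.
2. Find $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$ such that
$$\operatorname{sym}\big(Q\,[\Delta X\,S+X\Delta S+XS-\sigma_k\mu_kI+\ell\,\Delta X_a\Delta S_a]\big)=0, \tag{2.1}$$
where $(\Delta X_a,\Delta S_a)$ is the solution for $\sigma_k=\ell=0$.
3. Choose $\alpha_k\in(0,1]$ so that $(X^{k+1},S^{k+1})=(X,S)+\alpha_k(\Delta X,\Delta S)$ is strictly feasible.

System (2.1) is uniquely solvable [19]. The bracket in it has trace zero, so

$$\mu_{k+1}=r_k\mu_k,\qquad r_k=1-\alpha_k(1-\sigma_k)\ge\sigma_k. \tag{2.2}$$

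For $\ell=0$, the new point $(X^+,S^+)$ satisfies

$$X^++\mathcal E(S^+)=X+E,\qquad E=(1-\alpha)X+\alpha\sigma\mu S^{-1}, \tag{2.3}$$

where $\mathcal E(Z)=WZW$ for NT and $\mathcal E(Z)=\operatorname{sym}(XZS^{-1})$ for HKM.

The $Q_1$- and $R_1$-factors of the gap are $Q_1=\limsup r_k$ and $R_1=\limsup\mu_k^{1/k}\le Q_1$. We use two conditions from [3]:

(C1) $\mu_k\to0$.

(C2) $\lambda_{\min}(X^kS^k)\ge\gamma\mu_k$ for a constant $\gamma>0$.

We also use the narrow neighborhood $\mathcal N(\beta)$, $\beta\le1/2$, consisting of the strictly feasible points with

$$\pi(X,S):=\|X^{1/2}SX^{1/2}/\mu-I\|\le\beta .$$

Its points satisfy C2 with $\gamma=1/2$.

The letter $C$ denotes an absolute constant. The letter $K$ denotes a constant that may depend on the problem and on $\gamma$. Both may change from line to line. For a pair of matrices, $|(\xi,\eta)|^2=\|\xi\|^2+\|\eta\|^2$.

Let $(X(\mu),S(\mu))$ be the central path, so that $X(\mu)S(\mu)=\mu I$. We rely on Theorem 3.5 of [9].

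**Lemma 2.1 (Luo, Sturm and Zhang)** *The central path converges to a strictly complementary solution $(X^*,S^*)$, and its distance from this solution is $O(\mu)$.*

The algorithm, $\pi$ and C2 are invariant under $(X,S)\mapsto(gXg^T,g^{-T}Sg^{-1})$. Under this map $XS$ undergoes a fixed similarity. We may therefore assume that

$$X^*=P_B=\operatorname{diag}(I,0),\qquad S^*=P_N=\operatorname{diag}(0,I).$$

For symmetric $Z$ put $Z_B=P_BZP_B$, $Z_N=P_NZP_N$ and $Z_O=Z-Z_B-Z_N$. The central quantity of the paper is

$$\omega=|(X_O,S_O)|.$$

With $D=P_B+\mu^{-1/2}P_N$, define

$$\hat X=DXD=X_B+\frac{X_O}{\sqrt\mu}+\frac{X_N}{\mu},\qquad \hat S=\frac{D^{-1}SD^{-1}}\mu=\frac{S_B}\mu+\frac{S_O}{\sqrt\mu}+S_N .$$

The direction, scaled in the same way, solves (2.1) with $\mu=1$ and with $\mathcal L$ replaced by $\mathcal L_\mu=D\mathcal LD$.

**Lemma 2.2** *The following hold for all small $\mu$.*

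(a) *There is a fixed subspace $\mathcal L_0$, containing $Z_B,Z_O,Z_N$ whenever it contains $Z$, such that the orthogonal projectors onto $\mathcal L_\mu$ and $\mathcal L_0$ differ by at most $K\sqrt\mu$. Moreover $P_N\in\mathcal L_0$ and $P_B\in\mathcal L_0^\perp$.*

(b) *Under C2, the eigenvalues of $\hat X$ and $\hat S$ lie in $[1/K,K]$. If $\pi\le1/4$, then $|(\hat X-I,\hat S-I)|\le2\pi+K\sqrt\mu$.*

(c) *Under C2, we have $\omega\le K\sqrt\mu$, $\ \|XS\|\le K(\omega+\mu)$ and $\omega\le K(\|XS\|+\mu)$.*

**Proof:** Lemma 2.1 and $X(\mu)S(\mu)=\mu I$ give $X(\mu)_N=\mu P_N+O(\mu^2)$ and $S(\mu)_B=\mu P_B+O(\mu^2)$. Hence

$$\hat X(\mu)=I+O(\sqrt\mu),\qquad \hat S(\mu)=I+O(\sqrt\mu). \tag{2.4}$$

(a) Take a basis of $\{Z\in\mathcal L:Z_N=Z_O=0\}$. Extend it to a basis of $\{Z\in\mathcal L:Z_N=0\}$, and then to one of $\mathcal L$. Apply $Z\mapsto DZD$ and multiply the three groups by $1$, $\sqrt\mu$ and $\mu$, respectively.

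The result is a basis of $\mathcal L_\mu$ that is polynomial in $\sqrt\mu$. At $\mu=0$ it consists of linearly independent matrices, each of type $B$, $O$ or $N$. Let $\mathcal L_0$ be their span. By (2.4), the scaled forms of $X(\mu)-X^*\in\mathcal L$ and $S(\mu)-S^*\in\mathcal L^\perp$ tend to $P_N$ and $P_B$.

(b) Put $X'=X(\mu)^{-1/2}XX(\mu)^{-1/2}$ and $S'=S(\mu)^{-1/2}SS(\mu)^{-1/2}$. Feasibility gives $\langle X'-I,S'-I\rangle=0$. Since $\langle X',S'\rangle=n$, we get $\operatorname{tr}X'+\operatorname{tr}S'=2n$.

Let $\psi(t)=t-1-\log t$, and let $\nu_i$ be the eigenvalues of $XS/\mu$. Then

$$\operatorname{tr}\psi(X')+\operatorname{tr}\psi(S')=-\log\det(XS/\mu)=\sum_i\psi(\nu_i). \tag{2.5}$$

Under C2 the right side is bounded, and the first claim follows from (2.4).

For $|t-1|\le1/2$ we have $(t-1)^2/3\le\psi(t)\le(t-1)^2$, and $\psi(t)>1/16$ for all other $t>0$. So $\pi\le1/4$ implies $|(X'-I,S'-I)|^2\le3\pi^2$. With (2.4), this gives the second claim.

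(c) Let $\xi$ be the projection of $\hat X-I$ onto $\mathcal L_0$, let $\eta$ be that of $\hat S-I$ onto $\mathcal L_0^\perp$, and put $z=(\xi,\eta)$. We have $\hat X-\hat X(\mu)\in\mathcal L_\mu$ and $\hat S-\hat S(\mu)\in\mathcal L_\mu^\perp$. Thus, whenever $\hat X$ and $\hat S$ are bounded,

$$\hat X=I+\xi+O(\sqrt\mu),\qquad \hat S=I+\eta+O(\sqrt\mu),\qquad \langle\xi_O,\eta_O\rangle=0. \tag{2.6}$$

In particular $\langle X_O,S_O\rangle=O(\mu\omega+\mu^2)$. By (b), $\omega\le K\sqrt\mu$ and

$$XS=X_BS_O+X_OS_N+O(\mu). \tag{2.7}$$

This gives the upper bound on $\|XS\|$. For the last bound, multiply the upper right block of (2.7) by $X_B^{-1/2}$ on the left and $S_N^{-1/2}$ on the right. The two main terms then have inner product $\frac12\langle X_O,S_O\rangle$. Hence $\omega^2\le K(\|XS\|+\mu)^2+K\mu(\omega+\mu)$. $\square$

We keep the notation $z=(\xi,\eta)$. Since $\|\xi+\eta\|=|z|$, expanding $\hat X^{1/2}\hat S\hat X^{1/2}$ near $(I,I)$ gives

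$$\big|\,\pi-|z|\,\big|\le C|z|^2+K\sqrt\mu. \tag{2.8}$$

We can now measure the exceptional set. Fix a small $\beta$ and consider the points of $\mathcal N(\beta)$ with a given small $\mu$. In scaled coordinates this set contains a relative ball of radius $\beta/2$ and lies in one of radius $3\beta$.

The component $z_O$ ranges over a space of dimension $p(n-p)$, where $p=\operatorname{rank}X^*$. At $\kappa$-exceptional points $|z_O|=O(\sqrt\mu)$. So these points occupy a fraction $O(\mu^{p(n-p)/2})$ of the volume.

## 3 The $Q_1$-factor of the Gap Sequence

Define

$$b(\sigma)=\frac{1+\sigma}2+\frac\ell4,\qquad \rho(\sigma)=\Big(\frac{1-\sigma}{b(\sigma)}-1\Big)^2,\qquad \sigma_{\max}=2^{-2-\ell}.$$

Let $\sigma_*$ solve $1-b(\sigma)=\sqrt\sigma$. Explicitly:

| | $\rho(\sigma)$ | $\sigma_*$ |
|---|---|---|
| $\ell=0$ | $\big(\frac{1-3\sigma}{1+\sigma}\big)^2$ | $3-2\sqrt2$ |
| $\ell=1$ | $\big(\frac{1-6\sigma}{3+2\sigma}\big)^2$ | $(5-2\sqrt6)/2$ |

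On $[0,\sigma_{\max}]$ the function $\rho$ decreases and $b(\sigma)\le1-\sigma-1/16$. Also $\rho(\sigma_*)=\sigma_*<\sigma_{\max}$.

We begin with an expansion of the direction. The important point is that the off-diagonal part of the remainder is small relative to the off-diagonal part of the iterate.

**Lemma 3.1** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $(X,S)$ be feasible, with $\mu$ small and $|(\hat X-I,\hat S-I)|\le\epsilon_0$. Let $\sigma\in[0,1]$ and $b=b(\sigma)$. Then*

$$\begin{aligned}\Delta\hat X&=-(1-\sigma)P_N-\sigma\xi_B-b\,\xi_O-\xi_N+F_X,\\ \Delta\hat S&=-(1-\sigma)P_B-\eta_B-b\,\eta_O-\sigma\eta_N+F_S,\end{aligned} \tag{3.1}$$

*where $F=(F_X,F_S)$ satisfies*

$$|F|\le C|z|^2+K\sqrt\mu,\qquad |F_O|\le C|z||z_O|+K\sqrt\mu .$$

*For fixed $\mu$, the derivative of $F$ along feasible directions has norm at most $C|z|+K\sqrt\mu$. If in addition $\pi\le1/4$, then*

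$$|(\Delta X_O,\Delta S_O)+b\,(X_O,S_O)|\le C\pi\omega+K\mu. \tag{3.2}$$

**Proof:** The direction depends smoothly on $\hat X$, $\hat S$ and the projector onto $\mathcal L_\mu$. By Lemma 2.2(a) and (2.6), we may replace these data by $I+\xi$, $I+\eta$ and the projector onto $\mathcal L_0$. This changes the direction and its first derivative by at most $K\sqrt\mu$.

Write the direction as $-(1-\sigma)(P_N,P_B)+\delta$, where $\delta=(\delta X,\delta S)\in\mathcal L_0\times\mathcal L_0^\perp$. Then (2.1) becomes

$$\operatorname{sym}\big(Q[\delta X\,\hat S+\hat X\,\delta S]\big)=-\operatorname{sym}(QR),$$

$$R=\xi+\eta+\xi\eta-(1-\sigma)(P_N\eta+\xi P_B)+\ell\,\Delta\hat X_a\Delta\hat S_a .$$

Allow $z$ to be complex, in a ball whose radius is a small absolute constant. There $Q$ is holomorphic, by the binomial series, and $\|Q-I\|\le C|z|$. The operator on the left differs from the isometry $\delta\mapsto\delta X+\delta S$ by at most $1/2$.

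For $\ell=0$ we have $\|R\|\le C|z|$, and so $|\delta|\le C|z|$. Applying this to the affine direction and using $P_NP_B=0$ gives the same bounds for $\ell=1$. Thus $\delta(z)$ is holomorphic and bounded by an absolute constant. By Cauchy's estimates, its second derivative is bounded by an absolute constant on a smaller ball.

To first order in $z$, we have $\delta X+\delta S=-\operatorname{sym}R$. For $\ell=0$ this reads

$$\delta X+\delta S=-\Big(\sigma\xi_B+\tfrac{1+\sigma}2\xi_O+\xi_N\Big)-\Big(\eta_B+\tfrac{1+\sigma}2\eta_O+\sigma\eta_N\Big).$$

The two brackets lie in $\mathcal L_0$ and $\mathcal L_0^\perp$, so they determine $\delta X$ and $\delta S$. Taking $\sigma=0$ gives, to first order,

$$\operatorname{sym}(\Delta\hat X_a\Delta\hat S_a)=\tfrac12\operatorname{sym}(P_N\eta_O+\xi_OP_B)=\tfrac14(\xi_O+\eta_O).$$

This yields the linear terms of (3.1) for both values of $\ell$. The remainder $H(z)=\delta(z)-\delta'(0)z$ satisfies $\|H'(z)\|\le C|z|$.

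Let $J$ be conjugation by $P_B-P_N$. It changes the sign of $Z_O$, fixes $Z_B$ and $Z_N$, and preserves $\mathcal L_0$. Hence $H(Jz)=JH(z)$, and

$$|H(z)_O|=\tfrac12|H(z)-H(Jz)|\le C|z||z_O| .$$

Finally, multiply the off-diagonal part of (3.1) by $\sqrt\mu$. Using (2.6), $|z|\le2\pi+K\sqrt\mu$ and $\omega\le K\sqrt\mu$, we obtain (3.2). $\square$

Our main result follows. Its parameters $\sigma_k$ and $\alpha_k$ may depend on the iterates in any way.

**Theorem 3.1** *There are absolute constants $\beta_0,C>0$ with the following property. For each problem and each $\beta\in(0,\beta_0]$ there are $\kappa,\bar\mu>0$ such that, if the iterates of Algorithm 2.1 lie in $\mathcal N(\beta)$ and*

1. *$\mu_0\le\bar\mu$ and $(X^0,S^0)$ is not $\kappa$-exceptional,*
2. *$\sigma_k\le\bar\sigma$ for all $k$, where $\bar\sigma\le\sigma_{\max}$,*

*then*

$$\liminf_{k\to\infty}\mu_k^{1/k}\ \ge\ \rho(\bar\sigma)-C\beta .$$

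**Proof:** By (3.2),

$$\omega_{k+1}\ge\big(1-\alpha_kb(\bar\sigma)\big)\omega_k-\alpha_k(C\beta\omega_k+K\mu_k).$$

With these $C$ and $K$, put $b'=b(\bar\sigma)+(C+1)\beta$. Choose $\beta_0$ so that $b'<1-\bar\sigma$. If $\omega_k\ge K\mu_k/\beta$, then

$$\omega_{k+1}\ge(1-\alpha_kb')\,\omega_k\ge r_k\,\omega_k. \tag{3.3}$$

So the inequality $\omega_k\ge K\mu_k/\beta$ passes from $k$ to $k+1$. By Lemma 2.2(c), it holds for $k=0$ when $\kappa$ is large enough. Hence (3.3) holds for every $k$.

Let $c=b'/(1-\bar\sigma)\in(1/2,1)$. Since $\alpha_k\le(1-r_k)/(1-\bar\sigma)$, we get

$$\omega_{k+1}\ge(1-c+cr_k)\,\omega_k .$$

Put $g_k=(\mu_k/\mu_0)^{1/k}$, the geometric mean of $r_0,\dots,r_{k-1}$. The function $t\mapsto\log(1-c+ce^t)$ is convex. Jensen's inequality and Lemma 2.2(c) give

$$\omega_0(1-c+cg_k)^k\le\omega_k\le K\sqrt{\mu_0}\,g_k^{k/2}.$$

Every limit point $g$ of $\{g_k\}$ therefore satisfies $1-c+cg\le\sqrt g$. This forces $\sqrt g\ge(1-c)/c$. Finally,

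$$\Big(\frac{1-c}{c}\Big)^2=\Big(\frac{1-\bar\sigma}{b'}-1\Big)^2\ge\rho(\bar\sigma)-C\beta. \qquad\square$$

The next theorem shows that $\rho(\sigma)$ is the exact threshold. It also gives the rate of the residual $X^kS^k$.

**Theorem 3.2** *Run Algorithm 2.1 with constant parameters $\sigma\in(0,\sigma_{\max}]$ and $\alpha\in(0,1]$. Put $r=1-\alpha(1-\sigma)$ and $m=1-\alpha b(\sigma)$. Let $\beta$ be small enough in terms of $\sigma$ and $\alpha$, and let $\mu_0$ be small enough in terms of these and the problem.*

(a) *If $r>\rho(\sigma)$, every sequence starting in $\mathcal N(\beta)$ remains there, and $Q_1=r$. There is a $\kappa$ such that, unless the starting point is $\kappa$-exceptional,*
$$\lim_{k\to\infty}\frac{\|X^{k+1}S^{k+1}\|}{\|X^kS^k\|}=m>r .$$

(b) *If $r<\rho(\sigma)$, then for almost every starting point in $\mathcal N(\beta)$ with the given $\mu_0$, some iterate leaves $\mathcal N(\beta)$.*

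*In particular, for unit steps the threshold is $\sigma=\sigma_*$.*

**Proof:** Here $C$ and $K$ may also depend on a lower bound for $r$. We have $m=1-c+cr$ with $c=b(\sigma)/(1-\sigma)$. So $r>\rho(\sigma)$ is equivalent to $m<\sqrt r$, and $r<\rho(\sigma)$ to $m>\sqrt r$.

Take a step according to (3.1) and rescale with $r\mu$ in place of $\mu$. The new point has

$$z^+=\Lambda z+F',\qquad |F'|\le C|z|^2+K\sqrt\mu, \tag{3.4}$$

where the linear map $\Lambda$ multiplies

- $\xi_B$ and $\eta_N$ by $1-\alpha\sigma<1$,
- $\xi_N$ and $\eta_B$ by $(1-\alpha)/r<1$,
- $\xi_O$ and $\eta_O$ by $m/\sqrt r$.

Let $\theta$ be the largest of these three numbers. For small $\beta$ and $\mu$ the new scaled point is near $(I,I)$, hence strictly feasible, and (2.8) gives

$$\pi^+\le\theta\pi+C\pi^2+K\sqrt\mu. \tag{3.5}$$

(a) Now $\theta<1$. For small $\beta$ we get $\pi_{k+1}\le\frac{1+\theta}2\pi_k+K\sqrt{\mu_k}$. So $\mathcal N(\beta)$ is invariant when $\mu_0$ is small, and $\sum_k\pi_k$ is bounded uniformly over the starting points.

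Put $u_k=m^{-k}(X_O^k,S_O^k)$. By (3.2),

$$|u_{k+1}-u_k|\le\big(C\pi_k|u_k|+K\mu_0(r/m)^k\big)/m .$$

Both $\pi_k$ and $(r/m)^k$ are summable. Thus $u_k$ converges, and

$$|\lim u_k|\ge c_1\omega_0-c_2\mu_0$$

with positive constants $c_1,c_2$ independent of the starting point. By Lemma 2.2(c), the limit is nonzero if the starting point is not $\kappa$-exceptional and $\kappa$ is large.

Since $z_k\to0$, we have $X_B^k\to P_B$ and $S_N^k\to P_N$. By (2.7) and Lemma 2.2(c), $m^{-k}X^kS^k$ converges to a nonzero matrix. This proves the claim, in the original coordinates as well.

(b) Suppose that two sequences with the same $\mu_0$ both stay in $\mathcal N(\beta)$. Let $d_k$ be the difference of their scaled iterates. The derivative bound in Lemma 3.1 gives

$$|d_{k+1}-\Lambda d_k|\le(C\beta+K\sqrt{\mu_0})|d_k| .$$

The map $\Lambda$ expands the off-diagonal part by $m/\sqrt r>1$ and does not expand the rest. For small $\beta$ and $\mu_0$, the cone $\{|d_O|\ge|d-d_O|\}$ is therefore invariant, and nonzero vectors in it grow geometrically. As $d_k$ is bounded, $d_0$ cannot be a nonzero vector of this cone.

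By Lemma 2.2(a), the cone contains a nonzero feasible direction that preserves the gap. Every line in that direction meets the set of surviving starting points at most once. This set is closed, so it is null by Fubini's theorem. $\square$

Thus, as $\beta\to0$, the best factor from nonexceptional points for a fixed $\sigma\in(0,\sigma_{\max}]$ is $\max\{\sigma,\rho(\sigma)\}$. For $\ell=0$ it tends to one as $\sigma\to0$. The strategy that produces superlinear convergence in linear programming produces very slow convergence here.

For $\ell=0$ and unit steps, the quotient in (a) is $(1-\sigma)/2$. It is the counterpart of the limit $1/2$ of the Tapia indicators on degenerate pairs in [3].

The *largest-step method* takes $\alpha_k=1$ and the least $\sigma_k$ that keeps the next iterate in $\mathcal N(\beta)$.

**Corollary 3.1** *There are absolute constants $\beta_0,C>0$ such that, for each problem and each $\beta\in(0,\beta_0]$, the following hold with suitable $\kappa,\bar\mu>0$.*

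(a) *If the iterates of Algorithm 2.1 lie in $\mathcal N(\beta)$ and $Q_1<\sigma_*-C\beta$, then all but finitely many of them are $\kappa$-exceptional. The parameters $\sigma_k$ and $\alpha_k$ are arbitrary.*

(b) *If the largest-step method starts at a point of $\mathcal N(\beta)$ that has $\mu_0\le\bar\mu$ and is not $\kappa$-exceptional, then*
$$\sigma_*-C\beta\le R_1\le Q_1\le\sigma_*+C\beta .$$

**Proof:** (a) By (2.2), $\sigma_k\le r_k\le\sigma_*$ for large $k$, and $\mu_k\to0$. If a late iterate were not $\kappa$-exceptional, Theorem 3.1 started there with $\bar\sigma=\sigma_*$ would give $R_1\ge\sigma_*-C\beta$.

(b) Take $\alpha=1$ and $\sigma=\sigma_*+C_1\beta$ in (3.5). Since $1-b(\sigma_*)=\sqrt{\sigma_*}<1/2$, we have

$$\theta=\max\Big\{1-\sigma,\ \frac{1-b(\sigma)}{\sqrt\sigma}\Big\}\le1-C_1\beta .$$

Let $C_1$ exceed the constant $C$ of (3.5) by one. Then $\pi^+\le\beta-\beta^2+K\sqrt\mu\le\beta$, so this $\sigma$ is always admissible.

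A least admissible value exists, because (3.3) and $\omega^+\le K\sqrt{\sigma\mu}$ keep the admissible values away from zero. Hence $r_k=\sigma_k\le\sigma_*+C_1\beta$. Theorem 3.1 with $\bar\sigma=\sigma_*+C_1\beta$ gives the lower bound. $\square$

## 4 Convergence in Wide Neighborhoods

We now assume only C2, with any $\gamma>0$, and take $\ell=0$. The constant of Section 3 is replaced by one that depends on the problem, but a barrier remains.

**Theorem 4.1** *Let $\ell=0$. For each problem and each $\gamma$ there are $\bar r,\kappa,\bar\mu>0$ with the following property. If the iterates satisfy C2, $\mu_0\le\bar\mu$, and $r_k\le\bar r$ for all $k$, then every iterate is $\kappa$-exceptional. In particular, $Q$-superlinear convergence of the gap under C2 implies $\|X^kS^k\|=O(\mu_k)$.*

**Proof:** We claim that a step with $r$ and $\mu$ small satisfies

$$\omega\le K(\omega^++\mu). \tag{4.1}$$

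Scale both the old and the new point with the old $\mu$, drop the hats, and write

$$X=\begin{pmatrix}X_B&U\\U^T&X_N\end{pmatrix},\qquad S=\begin{pmatrix}S_B&V\\V^T&S_N\end{pmatrix}.$$

Subscripts now denote submatrices. Put

$$w=\|U\|+\|V\|,\qquad w^+=\|U^+\|+\|V^+\|,\qquad \varepsilon=w^++rw .$$

Constants in $O(\cdot)$ depend on the problem and on $\gamma$.

The matrices $X$, $S$ and their inverses are bounded by Lemma 2.2(b). Feasibility gives

$$\langle X^+,S\rangle+\langle X,S^+\rangle=n(1+r),\qquad \operatorname{tr}X_N^++\operatorname{tr}S_B^+=nr .$$

So $X^+$ and $S^+$ are bounded, $X_N^+$ and $S_B^+$ are $O(r)$, and $w^+=O(\sqrt r)$. In (2.3) we have $1-\alpha\le r$ and $\alpha\sigma\le r$. Hence $E=O(r)$, and its off-diagonal block is $O(rw)$.

We show for both directions that

$$U+S_B^{-1}VX_N=O(\varepsilon). \tag{4.2}$$

*The NT direction.* The matrix $W$ is a smooth function of $(X,S)$ and is block diagonal when $w=0$. So $G=W_{BN}W_N^{-1}$ is $O(w)$. Note that $(I,\,-G)W$ has zero second block.

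Multiply (2.3) on the left by $(I,\,-G)$ and take the second block. This gives $U-GX_N=O(\varepsilon)$.

Next, (2.3) is equivalent to

$$W^{-1}X^+W^{-1}+S^+=S+(1-\alpha)S+\alpha\sigma X^{-1}.$$

Multiply on the right by $\binom GI$, use $W^{-1}\binom GI=\binom0{W_N^{-1}}$, and take the first block. This gives $V+S_BG=O(\varepsilon)$. Eliminating $G$ proves (4.2).

*The HKM direction.* Let $Z=S^+S^{-1}$ and $T=S_N^+(S^{-1})_N$. Since $(S^{-1})_{BN}=-S_B^{-1}V(S^{-1})_N$, we have

$$Z_B=O(r+w^+),\qquad Z_{BN}=O(\varepsilon),$$
$$Z_{NB}=-TV^TS_B^{-1}+O(\varepsilon),\qquad Z_N=T+O(\varepsilon).$$

The lower right and upper right blocks of $X^++\operatorname{sym}(XZ)=X+E$ become

$$T^TX_N=X_N(2I-T)+O(r+\varepsilon),\qquad U(2I-T)+S_B^{-1}VT^TX_N=O(\varepsilon).$$

Together they give $(U+S_B^{-1}VX_N)(2I-T)=O(\varepsilon)$. The first also gives

$$\operatorname{sym}\big(X_N(2I-T)\big)=X_N+O(\sqrt r).$$

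So $2I-T$ has a bounded inverse for small $r$, and (4.2) follows.

By (2.6), $\langle U,V\rangle=O(\sqrt\mu\,w+\mu)$. Taking the inner product of (4.2) with $V$ yields

$$\|V\|^2=O\big((\varepsilon+\sqrt\mu)w+\mu\big).$$

Also $\|U\|=O(\|V\|+\varepsilon)$. Hence $w=O(\varepsilon+\sqrt\mu)$, and for small $r$ the term $rw$ can be absorbed on the left. Undoing the scaling proves (4.1).

Fix $K\ge1$ in (4.1) and take $\bar r\le1/(4K^2)$, small enough for the claim. Iterating (4.1),

$$\omega_k\le K^j\omega_{k+j}+\sum_{i<j}K^{i+1}\mu_{k+i}.$$

The first term tends to zero as $j\to\infty$, because $\omega_{k+j}=O(\bar r^{j/2})$. The sum is at most $2K\mu_k$. Lemma 2.2(c) completes the proof. $\square$

Without strict complementarity there is no exception at all. The next result carries the conclusion of Monteiro and Wright [14] over to (1.1).

**Proposition 4.1** *Suppose that (1.1) is strictly feasible but has no strictly complementary solution. If $\ell=0$ and the iterates satisfy C1 and C2, then $\liminf r_k>0$.*

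**Proof:** The central path is semialgebraic and bounded as $\mu\to0$; see [2]. So the eigenvalues of $X(\mu)$ have exact orders $\mu^{\theta_i}$, with $0\le\theta_1\le\dots\le\theta_n\le1$. If every $\theta_i$ were $0$ or $1$, the limit of the path would be strictly complementary.

Hence the first positive exponent $\theta=\theta_j$ is less than one. Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues. Then $e_j(X(\mu))$ has exact order $\mu^\theta$.

Consider a step with $r\le1/4$ and $\mu$ small. Put $\tau=\sqrt r$ and

$$(X_\tau,S_\tau)=\tau(X,S)+(1-\tau)(X^+,S^+).$$

The gap parameter $\mu_\tau$ of this point lies between $\tau\mu$ and $2\tau\mu$.

For the moment, use coordinates in which $\mu=1$ and $Q=I$. Then $X$, $S$, their inverses, $X^+$ and $S^+$ are bounded. For a unit vector $v$, equation (2.3) gives

$$1/K\le v^TX^+v+K(v^TS^+v)^{1/2}.$$

So $X^++S^+\succeq I/K$. With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_i(X^+)+\lambda_{n+1-i}(S^+)\ge1/K$. It follows that $\lambda_i(X_\tau)\lambda_{n+1-i}(S_\tau)\ge\tau/K$. Therefore $\det(X_\tau S_\tau/\mu_\tau)\ge1/K$, and this bound does not depend on the coordinates.

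By (2.5), the matrices $X$, $X^+$ and $X_\tau$ are within constant factors, in the semidefinite order, of $X(\mu)$, $X(r\mu)$ and $X(\mu_\tau)$. The polynomial $t\mapsto e_j(X^++tX)$ has nonnegative coefficients, and $X^+\preceq KX$. Thus

$$(\tau\mu)^\theta/K\le e_j(X_\tau)\le e_j(X^+)+\tau\,e_j(X^++X)\le K(\tau^{2\theta}+\tau)\mu^\theta .$$

Since $0<\theta<1$, this keeps $\tau$ away from zero. $\square$

## 5 A Predictor-Corrector Example

The MTY method alternates two steps with $\ell=0$. The predictor has $\sigma=0$ and proceeds as far as the segment remains in $\mathcal N(\beta)$. The corrector has $\sigma=\alpha=1$. The corrector removes the off-diagonal blocks to first order, so Section 3 does not settle the rate of this method. We show that what the corrector leaves behind can still prevent superlinear convergence.

Consider the following simplified form of the example in [6]:

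$$\text{minimize } X_{22}\quad\text{subject to}\quad X_{11}=1,\quad X_{12}=0,\quad X\succeq0. \tag{5.1}$$

The feasible pairs are

$$X=\begin{pmatrix}1&0\\0&x\end{pmatrix},\qquad S=\begin{pmatrix}s&v\\v&1\end{pmatrix},\qquad \mu=\frac{x+s}2 .$$

The unique solution $x=s=v=0$ is strictly complementary, and it is primal and dual nondegenerate. In this section $r_k$ is the factor by which the $k$th predictor-corrector pair reduces the gap.

**Theorem 5.1** *Let $0<\beta\le1/2$. Apply the MTY method with the HKM or NT direction to (5.1), from any strictly feasible point with $\pi<\beta$, $s\ge x$ and $v\ne0$. Then the method does not terminate, and*

$$10^{-5}\beta^4\le r_k\le1/7\qquad(k\ge2).$$

*Moreover, $r_k=c_0\beta^4(1+O(\beta^2))$ uniformly for $k\ge3$, where $c_0=1/64$ for NT and $c_0=1/16$ for HKM.*

**Proof:** Put $\delta^2=(s-v^2)/x$ and $t=1-\sigma\mu/x$. Define

$$(a,h)=\Big(\frac1{1+\delta},\frac1{(1+\delta)^2}\Big)\ \text{ for NT},\qquad a=h=\frac1{1+\delta^2}\ \text{ for HKM}.$$

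The direction is given by

$$v+\Delta v=tav,\qquad x+\Delta x=\sigma\mu-thv^2,\qquad s+\Delta s=\sigma\mu+thv^2. \tag{5.2}$$

To verify (5.2), scale so that $X=I$. The NT equation is then $S^{1/2}\Delta XS^{1/2}+\Delta S=\sigma\mu I-S$, where $S^{1/2}$ is a multiple of $S+\delta I$. The HKM equation is $S\Delta XS+\operatorname{sym}(S\Delta S)=\sigma\mu S-S^2$. Each consists of three scalar linear equations, and (5.2) solves them.

Use the coordinates $e=(s-x)/(2\mu)$ and $w=v/\sqrt\mu$, and put $q=\beta^2/2\le1/8$. Then

$$\pi^2/2=e^2+(1-e)w^2,\qquad \delta^2=\frac{1+e-w^2}{1-e}.$$

By (5.2), a predictor with $r=1-\alpha$ leads to

$$\bar w^2=\frac{(r+\alpha a)^2w^2}{r},\qquad \bar e=e+\Theta\bar w^2,\qquad \Theta=\frac{\alpha h}{(r+\alpha a)^2}. \tag{5.3}$$

If $w\ne0$, it stops with $r>0$ at a point where

$$\bar e^2+(1-\bar e)\bar w^2=q. \tag{5.4}$$

Let $\bar a,\bar h$ be the values of $a,h$ at that point. The corrector then gives

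$$w^+=-\frac{\bar e}{1-\bar e}\,\bar a\,\bar w,\qquad e^+=-\frac{\bar e}{1-\bar e}\,\bar h\,\bar w^2. \tag{5.5}$$

The first predictor has $\bar e>0$ and $\bar w\ne0$, since $e_0\ge0$ and $w_0\neq0$. We show that these two properties persist, with uniform bounds.

*The corrector.* Suppose that (5.4) holds with $\bar e>0$ and $\bar w\neq0$. Then $\bar e\le0.354$ and $\bar w^2=(q-\bar e^2)/(1-\bar e)\le1.1q$. Also $\bar\delta=\sqrt{1-q}/(1-\bar e)\in[0.935,1.55]$.

Hence $0.29\le\bar a\le0.534$, $\ \bar h\le\bar a$, and $\bar a\bar e/(1-\bar e)\le0.3$. By (5.5), the next iterate satisfies

$$-q/3\le e\le0,\qquad 0<w^2\le q/10. \tag{5.6}$$

*The predictor.* A point satisfying (5.6) is interior to $\mathcal N(\beta)$ and has $0.907\le\delta^2\le1$. So $1/2\le a\le0.525$, $\ h\ge1/4$, and $\Theta\le h/a^2\le2$.

If $\bar w^2\le0.7q$, then $-q/3\le\bar e\le1.4q$. The left side of (5.4) would then be at most $0.245q+0.73q<q$. Therefore $\bar w^2>0.7q$.

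Now (5.3) gives $r\le w^2/\bar w^2<1/7$. So $r+\alpha a\le0.6$ and $\Theta\ge(6/7)(1/4)/0.36$. Consequently

$$\bar e\ge\frac5{12}q-\frac q3=\frac q{12}.$$

By induction, (5.6) and these bounds hold for all $k\ge1$. For $k\ge2$, (5.5) gives $w_k^2\ge(q/12)^2(0.29)^2(0.7q)$. Then (5.3) gives

$$r_k\ge\frac{w_k^2}{4(1.1q)}\ge10^{-5}\beta^4 .$$

Finally, let $h_0=1/4$ for NT and $h_0=1/2$ for HKM. For $k\ge1$ we have $\bar e_k=O(q)$, so (5.4) gives $\bar w_k^2=q(1+O(q))$. For $k\ge2$ it follows that $e_k=O(q^2)$, $\ w_k^2=O(q^3)$ and $r_k=O(q^2)$. Hence $\Theta_k=4h_0+O(q)$ and $\bar e_k=4h_0q(1+O(q))$.

Equations (5.5) and (5.3) now give

$$w_{k+1}^2=4h_0^2q^3(1+O(q)),\qquad r_{k+1}=h_0^2q^2(1+O(q)). \qquad\square$$

Thus strict complementarity and nondegeneracy together do not make the direct extension of the MTY method superlinearly convergent.

## 6 Conclusion

For the HKM and NT directions, the halving that produces the factor $1/4$ on degenerate complementarity problems also occurs on strictly complementary semidefinite programs with nonzero $X^*$ and $S^*$. It acts on the off-diagonal blocks. In narrow neighborhoods, and outside a tube of vanishing relative volume, it limits the $Q_1$-factor of the gap to $3-2\sqrt2$, or to $(5-2\sqrt6)/2$ with Mehrotra's term. These values are exact up to an error proportional to the radius of the neighborhood.

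Our analysis covers feasible iterates with a common primal and dual steplength. It does not determine the sharp constant in wide neighborhoods, and it does not apply to the direction of [1]. It does show that the additional centering in [6, 9] addresses a real limitation of the methods, and not only of their analysis.
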